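# PHBR: An Asymmetric NE-solving Paradigm with Guarantees at All Accuracies for Two-player Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** In an asymmetric paradigm for computing Nash equilibrium (NE), one player learns while the other best responds. We ask how often the learner must play a strategy that is $\varepsilon$-exploitable. For finite zero-sum games with payoffs in $[-1,1]$, exact payoff-vector feedback and pure best responses, we construct a deterministic learner that knows only its own number $n$ of actions. For all $\varepsilon\in(0,1/2]$ simultaneously, it is $\varepsilon$-exploitable in at most $(d_\varepsilon+1)\,\mathrm{polylog}(n/\varepsilon)$ stages of the entire infinite play, where $d_\varepsilon$ is a fat-shattering dimension of the payoff matrix. Hence its last iterate converges to the set of NE strategies, with no uniqueness or interiority assumption. Its total exploitability is at most one plus the hereditary discrepancy of the matrix, times logarithmic factors, and a variant has this guarantee, relative to the value, against arbitrary opponents. For every normalized matrix, these bounds are optimal up to logarithmic factors over its signed subgames. We count stages and do not analyze running time.

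**Key Words:** Last-iterate convergence, Asymmetric paradigm, Hedge algorithm, Hereditary discrepancy

## 1 Introduction

A zero-sum game can be solved by running the Hedge algorithm against a best-responding opponent [7]. Accuracy $\varepsilon$ takes $O(\varepsilon^{-2}\ln n)$ stages, however many actions the opponent has, and this is optimal for large unstructured games [11]. The guarantee concerns time averages. Guarantees on the strategies actually played are harder to obtain, and a good best iterate need not come with a good last iterate [5].

Guo, Mu and Yang [10] studied the cycles of this system. Guo and Mu [9] then proposed the DTHBR paradigm, which halves the learning rate repeatedly. For square games with a unique interior NE and a non-singularity condition, they state last-iterate convergence with a game-dependent constant. They ask whether general games can be handled and whether faster convergence is possible.

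Recent work in optimization shows that structure can beat the $\varepsilon^{-2}$ bound. The fat-shattering dimension is a lower bound on oracle complexity [20]. Bullins et al. [4] prove upper bounds in terms of the larger *sequential* fat-shattering dimension, for a given horizon and a given set of gradients. They do so by introducing the max-regret, which is the quantity in our Theorem 2(b). Martínez-Rubio and Guzmán [13] obtain efficient near-optimal methods for $\ell_p/\ell_q$ geometries. Their method restarts as the accuracy improves and returns its best point, so poor strategies may be played again after each restart. The total loss of cutting-plane methods has been bounded in terms of the ambient dimension [8].

We propose the PHBR (perturbed Hedge and best response) paradigm, which needs no horizon, target accuracy or description of the game. With bounded payoffs and exact feedback, we prove the following.

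- Against pure best responses, for every $\varepsilon$ at once, the number of $\varepsilon$-exploitable stages in the whole play is at most $d_\varepsilon+1$ times logarithmic factors. Every learner, even one designed for a single $\varepsilon$, has at least $d_\varepsilon/2$ such stages in expectation in some signed subgame.
- Over the signed subgames of any normalized matrix, the optimal total shortfall below the value is the hereditary discrepancy, up to logarithmic factors. This holds against best responses and against arbitrary opponents.

A guarantee of the first type is called uniform-PAC in reinforcement learning [6]. Our construction uses several known ideas: totally corrective updates [21], level methods [12], Gaussian averaging of maximizers [3, 13] and space dilation [18]. Our splitting procedure is related to online matrix factorization [16]. The new step is to learn the Gaussian perturbation separately for each accuracy, while charging all accuracies to one bounded potential.

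**Paper Organization:** Section 2 fixes the model and tools. Section 3 states the results and the paradigm. Section 4 contains the proofs, Section 5 gives examples, and Section 6 discusses limitations.

## 2 Preliminary

### 2.1 Zero-sum game

Player X has $n\ge2$ actions and maximizes. Player Y has $m$ actions and minimizes. The payoff matrix $A\in[-1,1]^{n\times m}$ has columns $a_1,\dots,a_m$ and value $v^*$. Let $\Delta$ be the set of mixed strategies of X. The letters $C,c$ denote positive absolute constants that may change between occurrences.

At stage $t$, X plays $x_t\in\Delta$, Y chooses an action $j_t$, and X observes $g_t=a_{j_t}$. Put

$$f_t(x)=\min_{s\le t}g_s\cdot x,\qquad v_t=\max_{x\in\Delta}f_t(x)\ge v^*,\qquad \mathrm{gap}_t=v_t-g_t\cdot x_t .$$

Let $\hat y_t$ be an optimal strategy of Y in the game restricted to $j_1,\dots,j_t$. If $j_t$ is a best response, then $\mathrm{gap}_t$ is the duality gap of $(x_t,\hat y_t)$ in the full game. In particular, it bounds the exploitability $v^*-\min_j a_j\cdot x_t$.

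### 2.2 Dimension and discrepancy

A set $J$ of columns is *$\varepsilon$-independent* if

$$\Big\|\sum_{j\in J}\lambda_ja_j\Big\|_\infty\ge\varepsilon\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R^J .$$

Let $d_\varepsilon$ be the largest size of such a set. By the minimax theorem, this is the fat-shattering dimension, with thresholds zero, of the $\ell_1$ ball acting on the columns. The hereditary discrepancy on at most $T$ columns is

$$\mathrm{hd}_T=\max_{|J|\le T}\ \min_{\sigma\in\{\pm1\}^J}\Big\|\sum_{j\in J}\sigma_ja_j\Big\|_\infty .$$

The definitions and a random choice of signs give

$$\varepsilon\min\{T,d_\varepsilon\}\le \mathrm{hd}_T,\qquad d_\varepsilon\le\min\{\operatorname{rank}A,\ 2\varepsilon^{-2}\ln(2n)\}. \tag{1}$$

A *signed subgame* of $A$ is a submatrix of $\begin{pmatrix}A&-A\\-A&A\end{pmatrix}$. It has at most $2n$ rows, and its $d_\varepsilon$ and $\mathrm{hd}_T$ are at most those of $A$.

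**Lemma 1.** *Let $G$ consist of $K$ columns of $A$, with repetitions allowed, and let $q\in\Delta$. The singular values of $M=K^{-1/2}\operatorname{diag}(q)^{1/2}G$ are at most $1$. If $k$ of them are at least $\delta>0$, then $d_\delta\ge\lfloor k/4\rfloor$.*

*Proof.* The Frobenius norm of $M$ is at most $1$. We use the following case of restricted invertibility [19]. For an orthogonal projection $\Pi$ of rank $k$ in $\mathbb R^K$, there is a set $J$ of $\lfloor k/4\rfloor$ coordinates such that $\|\Pi\lambda\|_2^2\ge\frac{k}{4K}\|\lambda\|_2^2$ for all $\lambda$ supported on $J$. Let $\Pi$ project onto the top $k$ right singular vectors of $M$. For such $\lambda$,

$$\|G\lambda\|_\infty^2\ge K\|M\lambda\|_2^2\ge\delta^2\tfrac k4\|\lambda\|_2^2\ge\delta^2\|\lambda\|_1^2.\qquad\square$$

### 2.3 Hedge algorithm with constraints

Let $H(x)=-\sum_i x_i\ln x_i$. Call $h:\Delta\to[0,\ln n]\cup\{-\infty\}$ *admissible* if it is concave, upper semicontinuous and somewhere finite. Define

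$$\Phi_h(\theta)=\max_{x\in\Delta}\{\theta\cdot x+H(x)+h(x)\},$$

and let $x_h(\theta)$ be the unique maximizer. For constant $h$, this is the Hedge strategy with scores $\theta$.

**Lemma 2.** *Let $x=x_h(\theta)$ and $y=x_h(\theta+w)$. For all $z$ with $h(z)>-\infty$,*

$$\theta\cdot z+H(z)+h(z)\le\Phi_h(\theta)-D_{KL}(z\|x). \tag{2}$$

*Moreover,*

$$w\cdot x\le\Phi_h(\theta+w)-\Phi_h(\theta)\le w\cdot y-D_{KL}(y\|x)\le\ln\sum_i x_ie^{w_i}. \tag{3}$$

*In particular, the convex function $\Phi_h$ has gradient $x_h$.*

*Proof.* Let $z_s=(1-s)x+sz$. Then $H(z_s)\ge(1-s)H(x)+sH(z)+sD_{KL}(z\|z_s)$. Compare the objective at $z_s$ and at $x$, divide by $s$, and let $s\to0$. This gives (2). In (3), the first inequality uses $x$ as a candidate at $\theta+w$. The second is (2) with $z=y$. The third is the Gibbs variational inequality, which holds for every vector $w$. $\square$

## 3 An Asymmetric NE-solving Paradigm for All Accuracies

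Let X follow Algorithm 1 below. Let Y choose a pure best response at each stage, breaking ties arbitrarily.

**Theorem 1.** *For every $A\in[-1,1]^{n\times m}$ and every $\varepsilon\in(0,1/2]$,*

$$\#\{t\ge1:\mathrm{gap}_t\ge\varepsilon\}\le M(\varepsilon):=C(d_\varepsilon+1)\ln^{13}(2n/\varepsilon).$$

**Corollary 1.** *In the setting of Theorem 1:*

*(a) The distance from $(x_t,\hat y_t)$ to the set of NE tends to zero.*

*(b) If $t>M(\varepsilon)$ and the action $j_t$ has been used before, then $\mathrm{gap}_t<\varepsilon$.*

*(c) For every $T$,*

$$\sum_{t\le T}\mathrm{gap}_t\le C(1+\mathrm{hd}_T)\ln^{14}(2nT),\qquad \sum_{t\ge1}\mathrm{gap}_t\le C\sqrt{\operatorname{rank}A}\,\ln^{14}(2n).$$

The method also applies when the opponent does not best respond.

**Theorem 2.** *Let $A\in[-1,1]^{n\times m}$, and let Y choose arbitrary pure actions, possibly after seeing $x_t$.*

*(a) Given $n$ and a number $\tau\le v^*$, X has a deterministic rule such that, for all $\varepsilon\in(0,1/2]$, at most $C(d_\varepsilon+1)\ln^9(2n/\varepsilon)$ stages satisfy $g_t\cdot x_t\le\tau-\varepsilon$.*

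*(b) Given only $n$, X has a deterministic rule such that, for all $T$,*

$$\sum_{t\le T}(v_T-g_t\cdot x_t)\le C(1+\mathrm{hd}_T)\ln^{12}(2nT).$$

**Theorem 3.** *Fix $A$ and any learner, which may be randomized and may know $A$, $\varepsilon$ and $T$. Let Y play the best response of smallest index.*

*(a) In some signed subgame, the expected number of stages with exploitability at least $\varepsilon$ is at least $d_\varepsilon/2$.*

*(b) Suppose $A$ is normalized, meaning that its largest absolute entry is $1$. In some signed subgame, the expected total exploitability of the first $T$ stages is at least $c\,\mathrm{hd}_T/\ln^{3/2}(2n)$.*

**Remark.** None of the bounds involves $m$ or a condition number. A normalized matrix has $\mathrm{hd}_T\ge1$, so Theorem 3(b) matches Corollary 1(c) and Theorem 2(b) up to logarithmic factors. Theorem 3(a) is the known shattering argument [2, 20], included for completeness.

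### 3.1 PHBR paradigm

The paradigm has three components.

**The functions $h_t$.** Let $b_t=\max_{s\le t}g_s\cdot x_s$. Set $h_0\equiv\ln n$ and

$$h_t(x)=\psi(f_t(x)-b_t),\qquad \psi(u)=\frac{\ln n}{\ln(16/u)}\quad(0<u\le2), \tag{4}$$

with $\psi(0)=0$ and $\psi(u)=-\infty$ for $u<0$.

**The splitter.** A splitter with parameters $(N,R)$ processes at most $N$ columns. It stores a subspace $S$, initially $\{0\}$, and weights $p_i$, initially $1/n$. Put $\lambda_0=\ln(en)/R^2$. On input $g$, consider

$$Q(\lambda)=\min_{r\in g+S}\sum_i p_ie^{\lambda r_i^2}.$$

This function is nondecreasing. It is continuous for $\lambda>0$ by coercivity, and at $0$ by taking $r=g$.

Take the largest $\lambda\in(0,\lambda_0]$ with $Q(\lambda)\le(1+1/N)\sum_ip_i$. Let $r$ be the corresponding minimizer, and multiply each $p_i$ by $e^{\lambda r_i^2}$.

- If $\lambda=\lambda_0$, call $g$ *old* and return the splitting $g=l+r$, where $l\in S$.
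- Otherwise call $g$ *new* and replace $S$ by the span of $S$ and $g$.

**The blocks.** Each stage produces a displacement $D_t\in[0,2]$. For each $\alpha\in\{1,\frac12,\frac14,\dots\}$, the stages with $D_t\in(\alpha,2\alpha]$ are grouped, in order of arrival, into blocks of sizes $N=1,2,4,\dots$. The block $B=(\alpha,N)$ has parameters

$$L=L_0+\log_2\frac{nN}{\alpha},\qquad R=\frac{\alpha N}{L^3},\qquad \kappa=\frac1{L^3R^2}. \tag{5}$$

It owns a splitter with parameters $(N,R)$ and a matrix $\Sigma_B$, initially zero. The absolute constant $L_0$ is chosen large enough for the numerical inequalities in Section 4. Since $\sum_{j,k\ge0}(L_0+j+k)^{-5/2}=O(L_0^{-1/2})$, we may also require

$$80\sum_B L^{-5/2}\le1. \tag{6}$$

**Algorithm 1: The PHBR paradigm**

*Input:* $n$. *Initialization:* $\mu=0\in\mathbb R^n$ and $\Sigma=0\in\mathbb R^{n\times n}$.

For $t=1,2,\dots$, with expectations taken over $\theta\sim\mathcal N(\mu,\Sigma)$:

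1. Play $x_t=\mathbb E\,x_{h_{t-1}}(\theta)$, observe $g_t$, and form $h_t$.
2. Compute $x_t^+=\mathbb E\,x_{h_t}(\theta)$ and $D_t=g_t\cdot(x_t^+-x_t)$. If $D_t=0$, go to the next stage.
3. Assign the stage to its block $B$ and pass $g_t$ to the splitter of $B$.
4. If $g_t$ is new, add $e^{-4L}g_tg_t^T$ to both $\Sigma_B$ and $\Sigma$.
5. If $g_t=l+r$ is old, put $\nu=(l^T\Sigma_B^{\dagger}l)^{1/2}$ and $\sigma=L^{-3}/\max\{\nu,R\}$. Add $\sigma^2ll^T$ to both $\Sigma_B$ and $\Sigma$, and subtract $\kappa r_i^2$ from each $\mu_i$.

Here $\dagger$ denotes the pseudoinverse. The range of $\Sigma_B$ is always the subspace $S$ of its splitter.

## 4 Proofs

We analyze Algorithm 1 for any admissible functions $\ln n\equiv h_0\ge h_1\ge\cdots$, chosen adaptively, such that at every stage

$$h_t=h_{t-1}\qquad\text{or}\qquad g_t\cdot x\ge g_t\cdot x_t\ \text{ whenever }h_t(x)>-\infty. \tag{7}$$

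This condition implies $D_t\ge0$. The run may be finite or infinite.

**Proposition 1.** *Under these conditions, for $0<\varepsilon\le\delta\le1/2$,*

$$\#\{t:D_t\ge\varepsilon\}\le C(\delta/\varepsilon)^2(d_\delta+1)\ln^9(2n/\varepsilon).$$

The proof shows that a completed block contains many new columns, and that many new columns force $d_\delta$ to be large.

### 4.1 The splitter

**Lemma 3.** *Let $\rho^2=R^2/(eN\ln(en))$, and let $K$ be the number of new columns.*

*(a) For each $i$, the residuals of the old columns satisfy $\sum r_i^2\le R^2$.*

*(b) Each new column has Euclidean distance at least $\rho$ from the span of the earlier new columns.*

*(c) For $\delta\in(0,1/2]$, we have $\min\{K,\rho^2/(4\delta^2)\}\le4(d_\delta+1)\log_2(1/\delta)$.*

*Proof.* The weights never decrease, and their sum stays in $[1,e]$. Thus $n^{-1}\exp(\lambda_0\sum r_i^2)\le e$, which is (a).

Let a new column $g$ change the weights from $p$ to $p'$. By continuity of $Q$, we have $\sum p_i'=(1+1/N)\sum p_i$. The optimality condition for $r$ says that $r$ is orthogonal to $S$ in $L^2(p')$. Hence the squared $L^2(p')$ distance from $g$ to $S$ is

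$$\sum_ip_i'r_i^2\ge\frac1\lambda\sum_ip_i'(1-e^{-\lambda r_i^2})=\frac1\lambda\sum_i(p_i'-p_i)\ge\frac1{\lambda_0N}.$$

Let $q$ be the final weight vector divided by its sum. Since $q\ge p'/e$, the $L^2(q)$ distance is at least $\rho$. This implies (b).

For (c), let $K'$ be the integer part of the minimum, and assume $K'\ge1$. Form the matrix of Lemma 1 from $q$ and the first $K'$ new columns. By Gram–Schmidt, the product of its singular values is at least $(\rho/\sqrt{K'})^{K'}\ge(2\delta)^{K'}$. If exactly $k$ of them are at least $\delta$, the product is at most $\delta^{K'-k}$. Therefore $K'\le k\log_2(1/\delta)$. Lemma 1 gives $k\le4d_\delta+3$, and (c) follows. $\square$

By (a) and (6), $-1\le\mu_i\le0$ at all times.

### 4.2 One potential for all blocks

Let $\Psi_t=\mathbb E\,\Phi_{h_t}(\theta)$ under the Gaussian law at the end of stage $t$. Then $\Psi_0=2\ln n$. Also $\Psi_t\ge-1$, because $\Psi_t\ge\mu\cdot z$ for any $z$ at which $h_t$ is finite.

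From now on, $\theta$ has the law used in steps 1 and 2 of stage $t$. Define

$$F(\theta)=\Phi_{h_{t-1}}(\theta)-\Phi_{h_t}(\theta)\ge0,\qquad F_t=\mathbb EF(\theta).$$

At an old stage put $V_t=\sum_ix_{t,i}^+r_i^2$, and at any other stage put $V_t=0$. Write $\beta=4\sqrt L$.

At an old stage with $l\ne0$, we have $ll^T/\nu^2\preceq\Sigma_B\preceq\Sigma$. We can therefore write

$$\theta=\theta^\circ+Zl/\nu, \tag{8}$$

where $Z$ is standard normal and independent of the Gaussian vector $\theta^\circ$.

**Lemma 4.** *If $D_t=0$, then $\Psi_t=\Psi_{t-1}-F_t$. If stage $t$ belongs to the block $(\alpha,N)$, then*

$$\Psi_t\le\Psi_{t-1}-F_t-\tfrac14\kappa V_t+80L^{-5/2}/N .$$

*Proof.* Replacing $h_{t-1}$ by $h_t$ lowers the potential by $F_t$. It remains to bound the effect of changing the law. Write $\Phi=\Phi_{h_t}$, and let $\zeta$ be an independent standard normal variable.

At a new stage, $\theta$ becomes $\theta+e^{-2L}\zeta g_t$. By (3) and Jensen's inequality, the increase is at most $e^{-4L}/2\le L^{-5/2}/N$.

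At an old stage, write $r^2=(r_i^2)_i$. The new vector is $\theta+\sigma\zeta l-\kappa r^2$, and by convexity

$$\Phi(\theta+\sigma\zeta l-\kappa r^2)\le\tfrac12\Phi(\theta+2\sigma\zeta l)+\tfrac12\Phi(\theta-2\kappa r^2). \tag{9}$$

Since $\kappa r_i^2\le L^{-3}$, we have $e^{-2\kappa r_i^2}\le1-\kappa r_i^2$. Thus (3) gives

$$\mathbb E\Phi(\theta-2\kappa r^2)\le\mathbb E\Phi(\theta)-\kappa V_t. \tag{10}$$

This finishes the case $l=0$. Otherwise put

$$x=x_{h_t}(\theta),\qquad y=x_{h_t}(\theta+2\sigma\zeta l),\qquad I=2\sigma\,\mathbb E[\zeta\,l\cdot y].$$

Since $\mathbb E[\zeta\,l\cdot x]=0$, (3) yields

$$\mathbb E\Phi(\theta+2\sigma\zeta l)-\mathbb E\Phi(\theta)\le I,\qquad \mathbb ED_{KL}(y\|x)\le I. \tag{11}$$

Apply the Gibbs inequality to $w=-4\sigma\zeta r$, and then Jensen's inequality in $\zeta$. As $8\sigma^2r_i^2\le8L^{-6}\le1$,

$$-4\sigma\,\mathbb E[\zeta\,r\cdot y]\le I+\mathbb E\ln\sum_ix_ie^{8\sigma^2r_i^2}\le I+16\sigma^2V_t .$$

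Substituting $l=g_t-r$ in the definition of $I$, we obtain

$$I/2\le2\sigma\,\mathbb E[\zeta\,g_t\cdot y]+8\sigma^2V_t. \tag{12}$$

Define $G(u)=\mathbb E\,g_t\cdot\big(x_{h_t}(\theta^\circ+ul/\nu)-x_t\big)$. By (7), $0\le G\le2$. By (8), $\mathbb EG(Z)=D_t\le2\alpha$. Put $s=2\sigma\nu\le2L^{-3}$ and $U=Z+s\zeta$. Since $\mathbb E[\zeta\mid U]=sU/(1+s^2)$,

$$\mathbb E[\zeta\,g_t\cdot y]=\mathbb E[\zeta G(U)]=\frac{s}{1+s^2}\,\mathbb E[UG(U)].$$

On $[-\beta,\beta]$, the density of $U$ is at most $e^{\beta^2s^2/2}\le2$ times that of $Z$. Also $\mathbb E[U\mathbf 1_{U>\beta}]\le e^{-\beta^2/4}\le\alpha$. Hence

$$\mathbb E[UG(U)]\le4\beta\alpha+2\alpha\le5\beta\alpha .$$

Finally, $\sigma\le1/(\alpha N)$ and $\sigma^2\le L^{-3}\kappa$. So (12) gives $I/2\le80L^{-5/2}/N+\kappa V_t/4$. Combine this with (9), (10) and (11). $\square$

Sum Lemma 4 over all stages and use (6). We obtain $\Psi_t\le2\ln n+1$ for all $t$. Since $\Psi_t\ge-1$, every block $B$ also satisfies

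$$\sum_{t\in B}\big(F_t+\tfrac14\kappa V_t\big)\le2\ln n+2\le2L. \tag{13}$$

### 4.3 Counting the stages of a block

Call an old stage *short* if $\nu\le R$, and *long* otherwise.

**Lemma 5.** *A block $(\alpha,N)$ has at most $N/2$ short stages.*

*Proof.* We bound the two parts of $D_t=r\cdot(x_t^+-x_t)+l\cdot(x_t^+-x_t)$.

For the first part, let $x=x_{h_{t-1}}(\theta)$, $y=x_{h_t}(\theta)$ and $\omega_i=\sqrt{y_i}-\sqrt{x_i}$. The Hellinger bound and (2) give

$$\sum_i\omega_i^2\le D_{KL}(y\|x)\le F(\theta).$$

Since $y_i-x_i=2\sqrt{y_i}\,\omega_i-\omega_i^2$ and $\|r\|_\infty\le R$, the Cauchy–Schwarz inequality gives

$$r\cdot(x_t^+-x_t)\le2\sqrt{V_tF_t}+RF_t. \tag{14}$$

For the second part, assume $l\ne0$, fix $\theta^\circ$ in (8), and put $\varphi(u)=\nu F(\theta^\circ+ul/\nu)$. This function is nonnegative, and

$$\varphi'(Z)=l\cdot(x-y),\qquad |\varphi'|\le2\|l\|_\infty\le2(1+R)\le4N.$$

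In particular, $\varphi(u)\le\mathbb E\varphi(Z)+4N(|u|+1)$. Gaussian integration by parts gives

$$\begin{aligned}-\mathbb E\varphi'(Z)=-\mathbb E[Z\varphi(Z)]&\le\beta\,\mathbb E\varphi(Z)+\mathbb E[(|Z|-\beta)_+\varphi(Z)]\\&\le(\beta+1)\mathbb E\varphi(Z)+4N\,\mathbb E[Z^2\mathbf 1_{|Z|>\beta}].\end{aligned}$$

The last term is at most $7Ne^{-4L}\le\alpha/L$. This estimate does not depend on the size of the noise added by other blocks. Averaging over $\theta^\circ$ and using $\nu\le R$, we get

$$l\cdot(x_t^+-x_t)\le5\sqrt L\,RF_t+\alpha/L. \tag{15}$$

By (13), $\sum_{t\in B}F_t\le2L$ and $\sum_{t\in B}V_t\le8L^4R^2$. Summing (14) and (15) over the short stages gives

$$\sum D_t\le(8L^{5/2}+2L+10L^{3/2})R+\alpha N/L\le\alpha N/2 .$$

Each term on the left exceeds $\alpha$. $\square$

**Lemma 6.** *A block with $K$ new stages has at most $24L^7K$ long stages.*

*Proof.* Consider the product of the nonzero eigenvalues of $\Sigma_B$, initially the empty product $1$.

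An old stage multiplies it by $1+\sigma^2\nu^2$, which equals $1+L^{-6}$ at a long stage. A new stage multiplies it by $e^{-4L}\operatorname{dist}(g_t,S)^2$. This factor is at least $e^{-8L}$, by Lemma 3(b) and

$$\rho^2\ge\alpha^2N/(3L^7)\ge e^{-4L}. \tag{16}$$

Each stage adds at most $4n/\alpha^2$ to the trace. Thus each of the $K$ nonzero eigenvalues is at most $4nN/\alpha^2\le e^{4L}$. If there are $k$ long stages, then $(1+L^{-6})^k\le e^{12LK}$, and so $k\le24L^7K$. $\square$

**Proof of Proposition 1.** A stage with $D_t\ge\varepsilon$ belongs to a block with $\alpha\ge\varepsilon/2$. If such a block is completed, Lemmas 5 and 6 give $K\ge N/(50L^7)$. Together with (16), Lemma 3(c) implies

$$N\le800L^7(\delta/\varepsilon)^2(d_\delta+1)\log_2(1/\delta).$$

Since $d_\delta\le n$, this inequality and (5) force $L\le C\ln(2n/\varepsilon)$. Therefore

$$N\le C(\delta/\varepsilon)^2(d_\delta+1)\ln^8(2n/\varepsilon).$$

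For each $\alpha$ that occurs, the number of stages is less than four times the size of its largest completed block. There are $O(\ln(2/\varepsilon))$ relevant values of $\alpha$. $\square$

### 4.4 The upper bounds

**Proof of Theorem 1.** Let $\chi(u)=u\ln^2(16/u)$, with $\chi(0)=0$. On $[0,2]$, the function $\chi$ is increasing and concave, and $\chi(u)\ge u$. Since $\psi'=(\ln n)/\chi$, the function $\psi$ is increasing and concave there.

Because Y best responds, $g_t\cdot x_t\le b_t\le v^*$. Hence the functions (4) are admissible, decrease with $t$, and satisfy (7).

We claim that

$$\mathrm{gap}_t\le23\chi(D_t). \tag{17}$$

Put $\Gamma=v_t-b_t$, $y=x_{h_t}(\theta)$ and $u=f_t(y)-b_t\in[0,\Gamma]$. Then

$$D_t\ge(b_t-g_t\cdot x_t)+\mathbb Eu,\qquad \mathrm{gap}_t=(b_t-g_t\cdot x_t)+\Gamma .$$

It therefore suffices to prove $\Gamma\le22\chi(\mathbb Eu)$, and we may assume $\Gamma>0$.

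Let $z$ maximize $f_t$. By concavity, $f_t((1-s)y+sz)-b_t\ge u+s(\Gamma-u)$. Compare the objective at this point with its maximum at $y$, and let $s\to0$. Since $\psi$ has infinite slope at $0$, we find that $u>0$ and

$$\psi'(u)(\Gamma-u)\le\theta\cdot y+H(y)-\theta\cdot z-H(z)\le\Phi_{h_t}(\theta)-\theta\cdot z .$$

The expectation of the right side is at most $\Psi_{t-1}+1\le2\ln n+2\le5\ln n$. Thus $\mathbb E[(\Gamma-u)/\chi(u)]\le5$. By Markov's inequality, $\Gamma\le11\chi(u)$ with probability at least $1/2$. Hence $\Gamma\le22\,\mathbb E\chi(u)\le22\chi(\mathbb Eu)$, which proves (17).

By (17), $\mathrm{gap}_t\ge\varepsilon$ implies $D_t\ge c\varepsilon/\ln^2(16/\varepsilon)$. Apply Proposition 1 with this threshold and with $\delta=\varepsilon$. $\square$

**Proof of Corollary 1.** Theorem 1 gives $\mathrm{gap}_t\to0$, so (a) follows by compactness.

For (b), the point $x_t$ lies in the convex set $\{f_{t-1}\ge b_{t-1}\}$. If $g_t$ has appeared before, then $g_t\cdot x_t\ge b_{t-1}$. Since $v_t$ is nonincreasing, $\mathrm{gap}_t=\min_{s\le t}\mathrm{gap}_s$. This is below $\varepsilon$ when $t>M(\varepsilon)$.

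For (c), write

$$\sum_{t\le T}\mathrm{gap}_t=\int_0^2\#\{t\le T:\mathrm{gap}_t\ge\varepsilon\}\,d\varepsilon .$$

The range $\varepsilon<1/(2T)$ contributes at most $1/2$. On $[1/(2T),1/2]$, Theorem 1 and (1) bound the integrand by $C(1+\mathrm{hd}_T/\varepsilon)\ln^{13}(2nT)$. Above $1/2$, use its value at $1/2$. This proves the first bound.

For the second, assume $A\ne0$. Insert the second inequality of (1) into $M(\varepsilon)$ and split the integral at $\varepsilon=\sqrt{2\ln(2n)/\operatorname{rank}A}$. $\square$

**Proof of Theorem 2.** (a) Run Algorithm 1 with the following functions. If $g_t\cdot x_t\ge\tau$, put $h_t=h_{t-1}$. Otherwise, obtain $h_t$ from $h_{t-1}$ by setting it to $-\infty$ on $\{x:g_t\cdot x<\tau\}$. These functions satisfy (7), and they are admissible as long as $\tau\le v_t$. Since $D_t\ge\tau-g_t\cdot x_t$, Proposition 1 with $\delta=\varepsilon$ gives (a).

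Integrating as above, any run of at most $T$ stages during which $\tau\le v_t$ satisfies

$$\sum_t(\tau-g_t\cdot x_t)\le C(1+\mathrm{hd}_T)\ln^{10}(2nT). \tag{18}$$

(b) We use a doubling trick. Play arbitrarily at stage 1. Epoch $k\ge0$ consists of the stages $2^k<t\le2^{k+1}$. At such a stage use the target

$$\tau_t=v_{2^k}-2^{i-k},$$

where $i\ge0$ is the least integer with $\tau_t\le v_{t-1}$. Restart the rule of (a) whenever $k$ or $i$ changes.

As $i\le k+1$, there are $O(\ln^2(2T))$ runs. Within a run, $\tau_t\le v_t$ except possibly at its last stage, which costs at most $2$ and needs no update. By (18),

$$\sum_{t=2}^T(\tau_t-g_t\cdot x_t)\le C(1+\mathrm{hd}_T)\ln^{12}(2nT).$$

For the epochs that start by time $T$, let $w_k=v_{2^k}-v_{\min\{2^{k+1},T\}}\ge0$. Minimality of $i$ gives $\tau_t\ge v_{2^k}-2w_k-2^{-k}$, so

$$v_T-\tau_t\le2^{-k}+w_k-\sum_{k'>k}w_{k'} .$$

Sum over $2\le t\le T$. The coefficient of $w_k$ is at most $2^k-\sum_{k'<k}2^{k'}=1$, and $\sum_kw_k\le2$. Thus $\sum_{t=2}^T(v_T-\tau_t)\le\log_2T+3$, which completes the proof. $\square$

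### 4.5 The lower bounds

**Proof of Theorem 3.** Let $a_1,\dots,a_k$ be $\varepsilon$-independent. Draw uniform signs $\sigma_1,\dots,\sigma_k$, and consider the game with $2n$ rows whose columns are $\sigma_j(a_j,-a_j)$. Its value is the minimum of $\|\sum_j\lambda_j\sigma_ja_j\|_\infty$ over probability vectors $\lambda$, so it is at least $\varepsilon$. A strategy $x_t$ earns $\sigma_ja_j\cdot u_t$ against column $j$, where $u_t$ is the difference of the two halves of $x_t$.

Condition on the learner's randomness and expose the signs as follows. At stage $t$, order the unexposed indices by decreasing $|a_j\cdot u_t|$, with smaller indices first in a tie. Expose them until none remain or one satisfies $\sigma_j=-\operatorname{sgn}(a_j\cdot u_t)$, where $\operatorname{sgn}0=1$. Call the latter event a hit.

The best response of smallest index is then among the exposed columns and is determined by their signs. So the other signs remain uniform, and each exposure is a hit with probability $1/2$. All signs are exposed by stage $k$. A stage has at most one hit, and a hit implies exploitability at least $\varepsilon$. Hence, for some choice of signs, at least $k/2$ of the first $k$ stages are $\varepsilon$-exploitable in expectation. This proves (a).

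For (b), we use two facts stated in [15] about a matrix $G$ with $n$ rows:

- Its discrepancy is at most $C\gamma_2(G)\sqrt{\ln(2n)}$, where $\gamma_2$ is the factorization norm.
- $\gamma_2(G)$ is the maximum, over probability vectors $q,q'$, of the sum of the singular values of $\operatorname{diag}(q)^{1/2}G\operatorname{diag}(q')^{1/2}$.

Apply them to columns attaining $\mathrm{hd}_T$. Approximating $q'$ by a rational vector and repeating columns, we obtain a matrix of the form in Lemma 1. Its rank is at most $\min\{n,T\}$, and its singular values $s_1\ge s_2\ge\cdots$ sum to at least $c\,\mathrm{hd}_T/\sqrt{\ln(2n)}$. Comparison with the harmonic sum gives an index $k\le T$ with

$$ks_k\ge c\,\mathrm{hd}_T/\ln^{3/2}(2n).$$

If $k\ge4$, Lemma 1 supplies $\lfloor k/4\rfloor$ columns that are $s_k$-independent. If $k\le3$, then $ks_k\le3$, and a column containing an entry $\pm1$ is $1$-independent. In either case, the argument for (a) gives expected total exploitability at least $ks_k/14$ within $T$ stages. $\square$

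## 5 Examples

**Matching Pennies.** Here $\operatorname{rank}A=1$. Under DTHBR, the cumulative payoff vector returns to zero every two stages, and the exploitability at each even stage is $\tanh\eta_t$. The learning rate $\eta_t$ has order $t^{-1/2}$. Thus DTHBR has order $\varepsilon^{-2}$ stages that are $\varepsilon$-exploitable, and its total exploitability has order $\sqrt T$. Under PHBR, the first quantity is polylogarithmic in $1/\varepsilon$ and the second is bounded.

**Totally unimodular games.** An example is a game in which X chooses a point on a line and Y tries to cover it with an interval from a given family. By the Ghouila-Houri theorem [17], every totally unimodular matrix has $\mathrm{hd}_T\le1$. The total exploitability is therefore polylogarithmic in $nT$, even when the rank is $n$.

**Win–lose games of bounded VC dimension.** Suppose $A$ has entries in $\{0,1\}$ and its columns have VC dimension at most $d$, where $d\ge2$. The dual shatter function bound [14] gives $\mathrm{hd}_T=O_d\big(T^{1/2-1/(2d)}\sqrt{\ln(2T)}\big)$. Up to logarithmic factors, PHBR has total exploitability $O_d(T^{1/2-1/(2d)})$ and is $\varepsilon$-exploitable in $O_d(\varepsilon^{-2d/(d+1)})$ stages. The latter exponent also appears in the lower bound of Alon et al. [1] for weighted-majority boosting.

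## 6 Conclusion and Future Work

With bounded payoffs and exact feedback, one learner facing pure best responses converges in the last iterate to its set of NE strategies in every finite zero-sum game. Over the signed subgames of any normalized matrix, it also has a near-optimal number of exploitable stages at every accuracy. Hereditary discrepancy determines the optimal total cost over those games, up to logarithmic factors.

Several limitations remain. Theorem 1 bounds how many exploitable stages occur, but not when the last one occurs, since Y may introduce a new action late in the play. The strategy $\hat y_t$ is a computed mixture, and the pure stage actions of Y need not converge. The algorithm uses exact Gaussian expectations, and its constants and logarithmic powers are large. An efficient implementation, smaller logarithmic factors and an extension to noisy feedback are natural next problems.
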